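# Optimal convergence orders for extrapolation from consecutive iterates in the presence of defective iteration matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider sequences in $\mathbb C^d$ of the form $x_m\sim s+\sum_jP_j(m)\lambda_j^m$, with $P_j$ polynomials. For every $d$, every $L\ge2$ and all degrees of the $P_j$, we find the best order of accuracy, as $n\to\infty$, with which $s$ can be obtained from $x_n,\dots,x_{n+L-1}$. We assume a generic rank condition, and that the first $\lambda_j$ that cannot be eliminated lies in the open unit disc and is alone in its modulus. The lower bound holds for every Borel measurable method and almost every finite expansion with complex parameters. It is attained by a stable nonlinear fit that uses $n$ and bounds on the parameters, but not the Jordan structure. In this sense, the rate of Sidi and Bridger for minimal polynomial and reduced rank extrapolation cannot be improved by any method. Their rate for the Shanks transformation and the topological epsilon algorithm can be: $t$ dominant eigenvalues of total multiplicity $k$ are eliminated with $k+t+1$ terms in place of $2k+1$. The optimal orders for estimating these eigenvalues are also found.

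## 1. Introduction

Let $x_0,x_1,\dots$ be a sequence in a complex normed space $\boldsymbol B$, and suppose that

$$x_m\sim s+\sum_{j\ge1}P_j(m)\lambda_j^m\quad\text{as }m\to\infty. \tag{1.1}$$

The $\lambda_j$ are distinct scalars other than $0$ and $1$, and $P_j$ is a vector polynomial of degree $p_j$ with leading coefficient $a_j\ne0$. We call $P_j(m)\lambda_j^m$ a *mode* and $\lambda_j$ its *base*. The modes are ordered by decreasing $|\lambda_j|$, and by decreasing degree when the moduli agree. By (1.1) we mean that the remainder after $N$ modes is $O(m^{p_{N+1}}|\lambda_{N+1}|^m)$. The sum may be finite, in which case (1.1) is an equality and absent bases are read as $0$ in inequalities. Iterations $x_{m+1}=Ax_m+b$ with $I-A$ nonsingular produce such sequences for large $m$, and positive degrees come from Jordan blocks of $A$; see [12, Section 2].

Put

$$k_t=\sum_{j=1}^t(p_j+1). \tag{1.2}$$

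Sidi and Bridger [12], extending [8,13], analyzed minimal polynomial extrapolation (MPE), reduced rank extrapolation (RRE), modified MPE (MMPE), and the topological epsilon algorithm (TEA). They assumed that $|\lambda_t|>|\lambda_{t+1}|$, that the coefficients of the $P_j$ are linearly independent, and that the functionals used by MMPE and TEA are nondegenerate. For $k=k_t$ they proved that all four methods are stable and satisfy

$$s_{n,k}-s=O(n^{p_{t+1}}|\lambda_{t+1}|^n). \tag{1.3}$$

MPE and RRE use $k+2$ consecutive terms. MMPE uses $k+2$ terms and $k$ linear functionals, and TEA uses $2k+1$ terms and one functional. For scalar sequences, (1.3) holds for the Shanks transformation [7], again with $2k+1$ terms. Values of $k$ other than the $k_t$ were later treated in [9,11].

These results concern particular methods. We ask how small the error of *any* function of $L$ consecutive terms can be. For $\boldsymbol B=\mathbb C^d$ the answer is governed by the integers

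$$L_t=k_t+1+\lceil t/d\rceil,\qquad L_0=1. \tag{1.4}$$

Given $L\ge2$, define $t$ and $\tau$ by $L_t\le L<L_{t+1}$ and $\tau=L-L_t$, and put

$$\rho_n=n^\sigma|\lambda_{t+1}|^n,\qquad
\sigma=\begin{cases}
p_{t+1}-2\tau,& d\nmid t,\\
p_{t+1},& d\mid t,\ \tau\le1,\\
p_{t+1}+1-2\tau,& d\mid t,\ \tau\ge2.
\end{cases} \tag{1.5}$$

Assume $|\lambda_t|>|\lambda_{t+1}|>|\lambda_{t+2}|$ and the rank condition of Definition 2.1. We construct a method, depending on $n$ and on an a priori bound for the parameters, whose error is $O(\rho_n)$. When $|\lambda_{t+1}|<1$, we show that no Borel measurable method has error $o(\rho_n)$ on a set of complex parameters of positive measure.

The closest earlier work is on confluent Prony systems. Batenkov and Yomdin [2] showed that, for scalar data with known multiplicities, $k_t+t$ samples determine $t$ modes *locally* and stably. The number of unknowns behind (1.4) is thus familiar. The equations also have spurious solutions. Batenkov [1] discards these using further samples, initial approximations, or the assumption $|\lambda_j|=1$, and he raises the question of unknown multiplicities. We prove a *global* estimate on compact parameter sets for large $n$. It needs no extra samples, allows the multiplicities to be unknown, and covers modes that the data resolve only in part.

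Other ingredients also have precedents. Transformations that are exact on certain enlarged Aitken kernels appear in [3]. Our rank condition is akin to the polewise independence of Graves-Morris and Saff [6], but involves only the $a_j$. Exponents that fall in steps of two occur in the intermediate columns of the epsilon table [11]. Lower bounds based on sequences with identical data are standard; see [4,5,14], which treat other classes of sequences.

Section 2 describes the method, and Section 3 states the results. Examples are given in Section 4 and proofs in Section 5. Section 6 deals with eigenvalues.

## 2. Description of the method

Fix $d\ge1$ and $L\ge2$. We use the Euclidean norm on $\mathbb C^d$ and write $\|x\|_n=\max_{0\le i<L}\|x_{n+i}\|$. A *model* is a sequence in $\mathbb C^d$ given by a finite sum of the type (1.1), with its modes in any order:

$$f_m=s(f)+\sum_{j=1}^\nu P_j(m)\lambda_j^m,\qquad \nu\ge0. \tag{2.1}$$

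**Definition 2.1.** A finite family of modes, or the model that it defines, is *regular* if, for every nonempty set $J$ of its indices, the vectors

$$(a_j,\lambda_ja_j,\dots,\lambda_j^{e-1}a_j)\in\mathbb C^{de},\qquad j\in J,\quad e=\lceil |J|/d\rceil, \tag{2.2}$$

are linearly independent.

Regularity is automatic if $d=1$, and also if the $a_j$ are linearly independent. These are the two cases considered in [12]. In general it fails only on a proper algebraic set of parameters. Indeed, split a given $J$ into $d$ groups of at most $e$ indices, and let $a_j$ be the $h$th unit vector on the $h$th group. Then (2.2) consists of Vandermonde blocks of full column rank.

**Definition 2.2.** For a mode with base $\lambda$ and degree $p$, put

$$\alpha_l=n^{p-2l}|\lambda|^n\quad(0\le l\le p),$$

$$\beta_0=\beta_1=n^p|\lambda|^n,\qquad \beta_l=n^{p+1-2l}|\lambda|^n\quad(2\le l\le p+1).$$

The *weights* of the mode are the $\alpha_l$, each taken $d-1$ times, and the $\beta_l$, each taken once. List the weights of all modes of a model $f$ in nonincreasing order. We let $\varepsilon_n(f)$ be the entry in position $d(L-1)+1$, or $0$ if the list is shorter.

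A mode has $d(p+1)+1$ weights, one for each of its parameters, and

$$\beta_0=\alpha_0=\beta_1\ge\alpha_1\ge\beta_2\ge\cdots\ge\alpha_p\ge\beta_{p+1}. \tag{2.3}$$

For a positive integer $K$, let $\mathcal M_K$ be the set of models with the following properties:

1. The number of modes, the degrees, the $|\lambda_j|$, and the norms of the coefficients of the $P_j$ are at most $K$.
2. The numbers $|\lambda_j|$, $|\lambda_j-1|$, $|\lambda_i-\lambda_j|$ ($i\neq j$), and the Gram determinants of the systems (2.2) are at least $1/K$.

No restriction is placed on $s(f)$. Every regular model belongs to $\mathcal M_K$ for all large $K$.

Given $x_n,\dots,x_{n+L-1}$, the method chooses

$$\hat g\in\operatorname*{arg\,min}_{g\in\mathcal M_K}\{\|x-g\|_n+\varepsilon_n(g)\},\qquad \hat s_n=s(\hat g). \tag{2.4}$$

There are finitely many patterns of degrees, and for each of them the objective is continuous with compact sublevel sets. Hence a minimizer exists. Our estimates hold for every minimizer, and the lexicographically first one is a Borel function of the data.

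## 3. Statement of convergence, stability, and optimality results

**Theorem 3.1.** *There are constants $C$ and $n_0$, depending only on $d,L,K$, such that for all $n\ge n_0$, all data $x_n,\dots,x_{n+L-1}\in\mathbb C^d$, and all $f\in\mathcal M_K$,*

$$\|\hat s_n-s(f)\|\le C\{\|x-f\|_n+\varepsilon_n(f)\}. \tag{3.1}$$

No separation of the moduli is needed here. Since the data are arbitrary, (3.1) is also a stability result: errors of size $\eta$ in the data add at most $C\eta$ to the bound.

**Theorem 3.2.** *Let $x_m\in\mathbb C^d$ satisfy* (1.1), *and let $L_t\le L<L_{t+1}$. Suppose that the first $t+1$ modes are regular and that $|\lambda_t|>|\lambda_{t+1}|>|\lambda_{t+2}|$, the first inequality being omitted if $t=0$. Then, for every sufficiently large fixed $K$,*

$$\hat s_n-s=O(\rho_n)\quad\text{as }n\to\infty. \tag{3.2}$$

*If instead $x\in\mathcal M_K$ has $\nu$ modes and $L\ge L_\nu$, then $\hat s_n=s$ for all $n\ge n_0$.*

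For the lower bound, fix degrees $p_1,\dots,p_\nu$, and suppose that $L_t\le L<L_{t+1}$ with $t<\nu$. Identify a model having these degrees with the vector $\theta$ formed by $s$, the bases, and the coefficients of the $P_j$. Let $\Theta$ be the open set of those $\theta$ for which the first $t+1$ modes are regular and

$$\min_{j\le t}|\lambda_j|>|\lambda_{t+1}|>\max_{j>t+1}|\lambda_j|,\qquad |\lambda_{t+1}|<1. \tag{3.3}$$

Conditions over empty index sets are omitted. Write $W_n(\theta)=(f_n,\dots,f_{n+L-1})$ for the data produced by the model $f$ with parameters $\theta$.

**Theorem 3.3.** *Let $T_n:\mathbb C^{dL}\to\mathbb C^d$ be arbitrary maps.*

(a) *For every nonempty open set $U\subset\Theta$,*

$$\liminf_{n\to\infty}\ \sup_{\theta\in U}\frac{\|T_n(W_n(\theta))-s\|}{\rho_n(\theta)}>0.$$

(b) *If the $T_n$ are Borel measurable, then for Lebesgue almost every $\theta\in\Theta$,*

$$\limsup_{n\to\infty}\frac{\|T_n(W_n(\theta))-s\|}{\rho_n(\theta)}>0.$$

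The $T_n$ need not be continuous, and their values need not be linear combinations of the data. They may be designed with full knowledge of the degrees.

The next result gives the conclusions of [12, Theorems 3.1 and 3.2] from fewer terms or fewer functionals. Let $Q=(Q_1,\dots,Q_d):\boldsymbol B\to\mathbb C^d$ be bounded and linear.

**Theorem 3.4.** *Let $x_m\in\boldsymbol B$ satisfy* (1.1), *with $t\ge1$ and $|\lambda_t|>|\lambda_{t+1}|>0$. Suppose that $Qa_j\ne0$ for $j\le t$, and that the images under $Q$ of the first $t$ modes are regular. Apply* (2.4) *to $Qx_m$, with $L=L_t$ and $K$ sufficiently large. Let $\mu_j$ and $q_j$, $1\le j\le t$, be the bases and degrees of the $t$ modes of $\hat g$ whose bases have the largest moduli, and put*

$$\sum_i\gamma_i^{(n)}z^i=\prod_{j=1}^t\Big(\frac{z-\mu_j}{1-\mu_j}\Big)^{q_j+1}. \tag{3.4}$$

*For large $n$ this polynomial is well defined and has degree $k=k_t$, and*

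$$\sum_{i=0}^k\gamma_i^{(n)}x_{n+i}-s=O(n^{p_{t+1}}|\lambda_{t+1}|^n). \tag{3.5}$$

*Its coefficients differ from those of $\prod_{j\le t}((z-\lambda_j)/(1-\lambda_j))^{p_j+1}$ by $O(n^{p_{t+1}}|\lambda_{t+1}/\lambda_t|^n)$.*

**Remarks.** In (1)–(3) we take the moduli to be strictly decreasing and less than $1$. Optimality is meant in the sense of Theorem 3.3.

(1) If $d\ge t\ge1$, then $L_t=k_t+2$, and for $L=L_t$ the order $\rho_n$ is that of (1.3). Thus the rate of MPE, RRE and MMPE is optimal among all methods that use the same vectors, including the factor $n^{p_{t+1}}$. This remains true for sequences that come from linear iterations. Indeed, if $d\ge k_\nu$, the coefficients of the $P_j$ are linearly independent for almost every $\theta$. Then $f_{m+1}-s=A(f_m-s)$ for a matrix $A$ with $I-A$ nonsingular.

(2) If $d=1$, then $L_t=k_t+t+1$, and the Shanks transformation uses $p_1+\dots+p_t$ terms more than this. Consequently, *the order* (1.3) *is optimal for $2k_t+1$ scalar terms if and only if $p_1+\dots+p_t\le1$.* If this sum lies between $2$ and $p_{t+1}+1$, a power of $n$ can be gained. If it is larger, the same data give an exponentially smaller error.

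(3) For $d=1$, the condition on $Q$ in Theorem 3.4 is the one imposed on TEA in [12], while $2k+1$ terms are replaced by $k+t+1$. For $d=t$ it reads $\det[Q_h(a_j)]_{h,j\le t}\ne0$, and the $k$ functionals of MMPE are replaced by $t$. No further reduction is possible when the $\gamma_i^{(n)}$ are computed from the values of $Q$. To see this, apply $Q$ to the result and use Theorem 3.3. With $L<L_t$, the error order is at least $|\lambda_t|^n$, up to a power of $n$.

(4) The a priori bound can be removed at an arbitrarily small cost. Let $K=K(n)\to\infty$ so slowly that $n\ge n_0$ and $C\le\log n$ in Theorem 3.1 for large $n$. The resulting single method has error $O(\rho_n\log n)$ for all sequences in (3.2). Any function tending to infinity can replace $\log n$.

(5) The minimization (2.4) is nonconvex, and we make no claim about its arithmetic cost. Also, Theorem 3.3 does not exclude better orders on special families of measure zero, such as those with real bases or orthogonal coefficients.

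## 4. Examples

**Example 1.** The first matrix in [12, Section 4] has $\lambda_{1,2}=-1\pm0.6\mathrm i$, $\lambda_3=0.6$ and $\lambda_4=0.1$, with $p_1=p_2=1$ and $p_3=p_4=3$. Observe the iteration through one functional that annihilates none of the $a_j$. Then $L_2=7$, $L_3=12$ and $L_4=17$. The error bounds for this scalar sequence are as follows.

| Terms $L$ | Theorem 3.2 | Shanks transformation, (1.3) |
|---|---|---|
| 7, 8 | $n^3\,0.6^n$ | |
| 9 | $0.6^n$ | $n^3\,0.6^n$ |
| 10 | $n^{-2}\,0.6^n$ | |
| 11 | $n^{-4}\,0.6^n$ | |
| 12, 13 | $n^3\,0.1^n$ | |
| 14 | $0.1^n$ | |
| 15 | $n^{-2}\,0.1^n$ | |
| 16 | $n^{-4}\,0.1^n$ | |
| 17 | $0$ for large $n$ | $n^3\,0.1^n$ |

**Example 2.** In the simplest defective case the optimal order is reached in closed form. Let $d=t=p_1=1$, $L=4$, $\lambda=\lambda_1$ and $|\lambda|>|\lambda_2|>0$. Then

$$u_m=x_{m+1}-x_m=(bm+c)\lambda^m+O(\rho_m),\qquad b\ne0.$$

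Consider the following quadratic, which also appears in [1, Remark 1]. For bounded $z$,

$$\lambda^{-n}(u_nz^2-2u_{n+1}z+u_{n+2})=(bn+c)(z-\lambda)^2-2b\lambda(z-\lambda)+O(\eta),$$

where $\eta=\rho_n|\lambda|^{-n}$ is exponentially small. Without the last term, the zeros are $\lambda$ and $\lambda(1+2/n+O(n^{-2}))$, and the derivatives there are $\mp2b\lambda$. By Rouché's theorem each zero moves by $O(\eta)$. Hence the zero $\mu$ of smaller modulus satisfies $\mu-\lambda=O(\eta)$. The computation at the end of Section 5.2 now gives

$$\frac{x_{n+2}-2\mu x_{n+1}+\mu^2x_n}{(1-\mu)^2}=s+O(n^{p_2}|\lambda_2|^n).$$

This uses four terms, where (1.3) uses five.

## 5. Proofs of main results

We write $E$ for the forward shift. Let $\Pi_\kappa$ be the space of $\mathbb C^d$-valued polynomials in $i$ of degree less than $\kappa$, so that $\Pi_0=\{0\}$.

**Lemma 5.1.** *Let a regular family of modes be given, and let $Z$ be a finite set of nonzero numbers. For each $z\in Z$ let $V_z$ be a space of one of the two forms*

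$$\Pi_{\kappa_z},\qquad\text{or}\qquad \Pi_{\kappa_z}+\mathbb C\,a_j\,i^{\kappa_z}\quad\text{with }z=\lambda_j.$$

*Suppose that $\sum_z\dim V_z\le dL$. If $v_z\in V_z$ and $\sum_zv_z(i)z^i=0$ for $0\le i<L$, then every $v_z$ is zero.*

**Proof.** Let $J$ index the spaces of the second form. For $j\in J$, let $c_j$ be the coefficient of $a_ji^{\kappa_z}$ in $v_z$, where $z=\lambda_j$. Put $\kappa=\sum_z\kappa_z$. The hypothesis $d\kappa+|J|\le dL$ gives $L-\kappa\ge\lceil|J|/d\rceil$. Applying $\prod_z(E-z)^{\kappa_z}$ to the sum, we obtain

$$\sum_{j\in J}c_jb_j\,a_j\lambda_j^i=0,\qquad 0\le i<L-\kappa,$$

with nonzero scalars $b_j$. By regularity all the $c_j$ vanish. The original sum therefore satisfies a recurrence of order $\kappa\le L$ with zero initial values. It vanishes for all $i\ge0$, and hence so does each $v_z$. □

### 5.1. Comparison of two modes

Two modes with nearby bases may cancel to high order near $m=n$. The next lemma limits this cancellation and explains the choice of weights.

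Let $n\to\infty$ through some set of integers, and let

$$h(m)=P(m)\lambda^m-R(m)\mu^m,$$

where $P,R,\lambda,\mu$ depend on $n$. Assume that $P$ and $R$ have fixed degrees $p$ and $q$ and bounded coefficients. Assume also that their leading coefficients tend to $a\ne0$ and $b\ne0$, and that $\lambda,\mu\to z\ne0$. Let $H=H_n>0$ satisfy $h(n+i)=O(H)$ for $0\le i\le p+q+1$. The numbers $\alpha_l,\beta_l$ below are those of the mode $P(m)\lambda^m$.

**Lemma 5.2.** (a) *Suppose that $h(n+i)/H\to v(i)z^i$ for all integers $i\ge0$, where $v$ is a polynomial of degree $l\ge1$ with leading coefficient $\hat v$. Then, along a subsequence, one of the following holds:*

$$l\le p\quad\text{and}\quad H=O(\alpha_l); \tag{5.1}$$

$$l\le p+1,\quad \hat v\in\mathbb Ca,\quad\text{and}\quad H=O(\beta_l). \tag{5.2}$$

(b) *If $H=O(n^{p-2}|\lambda|^n)$, then $q=p$ and $\mu-\lambda=O(H|\lambda|^{-n})$.*

**Proof.** Write $\mu=\lambda e^\delta$ with $\delta\to0$. Put $\eta=H|\lambda|^{-n}$ and $F(m)=P(m)-R(m)e^{\delta m}$, where $m$ is now a complex variable.

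*Step 1: derivatives at $n$.* The function $y(w)=\lambda^nF(n+w)/H$ solves

$$(d/dw)^{p+1}(d/dw-\delta)^{q+1}y=0,$$

and $y(i)=\lambda^{-i}h(n+i)/H$ at the integers. Consider the linear map from the initial data of a solution at $0$ to its values at $0,\dots,p+q+1$. It is continuous in $\delta$ and invertible at $\delta=0$. Therefore $F^{(i)}(n)=O(\eta)$ for every $i$. In case (a), $y\to v$ locally uniformly, and so

$$F^{(i)}(n)=\omega\eta\,(v^{(i)}(0)+o(1)),\qquad \omega=(|\lambda|/\lambda)^n. \tag{5.3}$$

In particular, $\|F^{(l)}(n)\|$ is then of exact order $\eta$.

Put $\phi(m)=m^{-p}F(m)$. Leibniz's rule gives

$$\phi^{(i)}(n)=n^{-p}\{F^{(i)}(n)+O(\eta/n)\}. \tag{5.4}$$

We also have $\phi=\tilde P-\psi\tilde R$, where

$$\tilde P=m^{-p}P,\qquad \tilde R=m^{-q}R,\qquad \psi=m^{q-p}e^{\delta m}.$$

Here $\tilde P(n)\to a$ and $\tilde R(n)\to b$. All derivatives of positive order of $\tilde P$, $\tilde R$ and $\psi'/\psi$ are $O(n^{-2})$ at $n$. With

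$$\chi=\psi'(n)/\psi(n)=\delta+(q-p)/n\to0,$$

we get, for $i\ge1$,

$$\phi^{(i)}(n)=-\chi^i\psi(n)\tilde R(n)+O\big((1+|\psi(n)|)n^{-2}\big). \tag{5.5}$$

In case (a), (5.3)–(5.5) with $i=l$ show that $n^{-p}\eta=o(1+|\psi(n)|)$. In case (b) this holds by hypothesis. Thus in both cases

$$\tilde P(n)-\psi(n)\tilde R(n)=\phi(n)=o(1+|\psi(n)|).$$

Since $a,b\ne0$, it follows that $|\psi(n)|$ is bounded above and away from zero, that $\psi(n)\tilde R(n)\to a$, and that $\eta=o(n^p)$. Hence

$$\phi^{(i)}(n)=-\chi^i(a+o(1))+O(n^{-2}),\qquad i\ge1. \tag{5.6}$$

*Step 2: the case in which $n^2\chi$ is unbounded.* Pass to a subsequence on which $n^2|\chi|\to\infty$. Then $\phi'(n)=-\chi(a+o(1))$, so $\chi=O(n^{-p}\eta)$. This is impossible in case (b). In case (a), the higher derivatives of $\phi$ at $n$ are $o(|\chi|)$. By (5.3) and (5.4), $l=1$ and $\hat v\in\mathbb Ca$. Since $\eta=o(n^p)$, (5.2) holds.

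*Step 3: the case $\chi=O(n^{-2})$.* Now $\delta=O(1/n)$, so $|\psi(n)|$ is of exact order $n^{q-p}$. This forces $q=p$, and then $\delta=\chi=O(n^{-2})$. It follows that $\psi(n)\to1$, so the leading coefficient $b_n$ of $R$ tends to $a$. Write

$$F(m)=Y(m)-\delta b_nm^{p+1}-R(m)(e^{\delta m}-1-\delta m), \tag{5.7}$$

where $Y=P-R-\delta(mR-b_nm^{p+1})$ has degree at most $p$ and bounded coefficients.

Put $\xi=\delta n^{p+1}$. Let $N_i=n^{p-i}$ for $i\le p$, and $N_i=0$ for $i>p$. Consider the operators

$$D_i=\prod_{j=0}^{i-1}\Big(m\frac d{dm}-p+j\Big),\qquad D_0=I.$$

The operator $D_i$ annihilates $m^p,\dots,m^{p-i+1}$, so $D_iY(n)=O(N_i)$. Also $D_im^{p+1}=i!\,m^{p+1}$. The last term of (5.7) is $O(|\delta|^2n^{p+2})=O(|\xi|/n)$ on the disc $|m-n|\le n/2$. By Cauchy's estimates, its image under $D_i$ obeys the same bound at $n$. Finally, $D_iF(n)=n^iF^{(i)}(n)+O(n^{i-1}\eta)$. Consequently

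$$n^iF^{(i)}(n)+i!\,\xi b_n=O(n^{i-1}\eta+N_i+|\xi|/n),\qquad i\ge0. \tag{5.8}$$

In particular,

$$\xi=O(n^i\eta+N_i),\qquad i\ge0. \tag{5.9}$$

Taking $i=p+1$ in (5.9) gives $\delta=O(\eta)$, which proves (b).

For (a), use (5.8) with $i=l$ and (5.9) with $i=l-1$. They give $n^l\eta=O(n^{l-1}\eta+N_{l-1})$, and hence $n^l\eta=O(N_{l-1})$. As $\eta>0$, we have $l\le p+1$ and $\eta=O(n^{p+1-2l})$. Thus (5.2) holds if $\hat v\in\mathbb Ca$.

If $\hat v\notin\mathbb Ca$, project (5.8) with $i=l$ onto the orthogonal complement of $b_n$. By (5.3), the projection of the left side has norm of exact order $n^l\eta$. Using (5.9) with $i=l$, we obtain $n^l\eta=O(n^{l-1}\eta+N_l)$. Hence $n^l\eta=O(N_l)$, which is (5.1). □

### 5.2. Convergence and stability proofs

Let $f,g\in\mathcal M_K$ depend on $n$, as $n\to\infty$ through some set of integers. After passing to a subsequence, we may assume that their numbers of modes and their degrees are fixed, and that all bases and polynomial coefficients converge. Each of the two limiting families of modes is regular.

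Group the modes according to the limit $z$ of their bases. A group contains at most one mode of $f$ and at most one of $g$, and $z\ne0,1$. Let $h_z$ be the mode of $f$ minus the mode of $g$, an absent mode being zero. Let $h_1=s(f)-s(g)$, so that $f-g=\sum_zh_z$. Put

$$H=\max_z\max_{0\le i\le2K+1}\|h_z(n+i)\|,\qquad \Omega=\|f-g\|_n+\varepsilon_n(f)+\varepsilon_n(g).$$

**Lemma 5.3.** *In this situation, $H=O(\Omega)$.*

**Proof.** Otherwise $H>0$ and $\Omega/H\to0$ along a subsequence. We pass to further subsequences as needed.

Each $h_z$ satisfies a monic recurrence of order at most $2K+2$ whose characteristic roots tend to $z$. We may therefore assume that

$$h_z(n+i)/H\to v_z(i)z^i,\qquad i\ge0,$$

with polynomials $v_z$. By the definition of $H$ they are not all zero. Since $\|f-g\|_n=o(H)$,

$$\sum_zv_z(i)z^i=0,\qquad0\le i<L. \tag{5.10}$$

We may also assume that $\alpha_0/H$ has a limit in $[0,\infty]$ for each mode. Call the mode *active* if this limit is not zero. An inactive mode is $o(H)$ at $m=n+i$. So every group with $z\ne1$ and $v_z\ne0$ belongs to exactly one of three sets:

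- $Z_f$, if it has an active mode of $f$ only;
- $Z_g$, if it has an active mode of $g$ only;
- $Z_{fg}$, if it has two active modes.

The statement of the lemma is symmetric in $f$ and $g$, so we may assume that

$$|Z_g|\le|Z_f|. \tag{5.11}$$

For the $j$th mode of $f$, let $a_j$ now denote the limiting leading coefficient. Let $\kappa_j$ be the number of indices $l$ with $\alpha_l>\varepsilon_n(f)$, and define

$$X_j=\begin{cases}\Pi_{\kappa_j}+\mathbb Ca_ji^{\kappa_j},&\beta_{\kappa_j}>\varepsilon_n(f),\\ \Pi_{\kappa_j},&\text{otherwise}.\end{cases}$$

We may take these spaces to be independent of $n$. By (2.3), $\dim X_j$ is the number of weights of the mode that exceed $\varepsilon_n(f)$. Hence

$$\sum_j\dim X_j\le d(L-1). \tag{5.12}$$

Since $\varepsilon_n(f)=o(H)$, an active mode has $\alpha_0=\beta_0=\beta_1>\varepsilon_n(f)$. For such a mode, $\Pi_1\subset X_j$ and $\dim X_j\ge d+1$.

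We now place each nonzero $v_z$ in a space $V_z$.

- If $z=1$ or $z\in Z_g$, then $v_z$ is constant. Take $V_z=\Pi_1$.
- If $z\in Z_f$ and the active mode has index $j$, then $v_z$ is a constant multiple of $a_j$. Take $V_z=\mathbb Ca_j$.
- If $z\in Z_{fg}$ and the mode of $f$ has index $j$, take $V_z=X_j$.

In the last case we must check that $v_z\in X_j$. This is clear if $v_z$ is constant. If it has degree $l\ge1$, apply Lemma 5.2(a). Under (5.1) we have $\alpha_l>\varepsilon_n(f)$ for large $n$, so $l<\kappa_j$. Under (5.2) we have $\alpha_{l-1}\ge\beta_l>\varepsilon_n(f)$, so $l\le\kappa_j$. If equality holds, then $X_j=\Pi_l+\mathbb Ca_ji^l$, and this space contains $v_z$ by (5.2).

By (5.11) and (5.12),

$$\sum_z\dim V_z\le d+(d+1)|Z_f|+\sum_{z\in Z_{fg}}\dim V_z\le d+\sum_j\dim X_j\le dL.$$

Apply Lemma 5.1 to (5.10) and the limiting modes of $f$. It shows that every $v_z$ vanishes, a contradiction. □

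**Proof of Theorem 3.1.** There are $C'$ and $n_0$ such that $\|s(f)-s(g)\|\le C'\Omega$ for all $n\ge n_0$ and all $f,g\in\mathcal M_K$. Otherwise we could choose pairs with $n\to\infty$ and $\Omega/\|s(f)-s(g)\|\to0$. This would contradict Lemma 5.3, since $\|s(f)-s(g)\|\le H$. For $g=\hat g$, the minimizing property gives

$$\Omega\le2\{\|x-f\|_n+\varepsilon_n(f)\}, \tag{5.13}$$

and (3.1) follows. □

**Proof of Theorem 3.2.** Let $f$ consist of $s$ and the first $t+1$ modes, and take $K$ so large that $f\in\mathcal M_K$. Then $\|x-f\|_n=o(\rho_n)$.

For large $n$, the $dk_t+t$ weights of the first $t$ modes exceed all the others. Thus $\varepsilon_n(f)$ is the entry in position

$$d(L-1)+1-(dk_t+t)=d\tau+1+(d\lceil t/d\rceil-t)$$

among the weights of mode $t+1$. By (2.3), $\beta_l$ occupies position $dl+1$, and $\alpha_l$ occupies positions $dl+2,\dots,dl+d$. So $\varepsilon_n(f)$ equals $\beta_\tau$ if $d\mid t$, and $\alpha_\tau$ otherwise. In both cases it equals $\rho_n$, and (3.2) follows from (3.1).

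For the last assertion take $f=x$. This model has $dk_\nu+\nu\le d(L-1)$ weights, so the right side of (3.1) is zero. □

**Lemma 5.4.** *Under the hypotheses of* (3.2), *or those of Theorem* 3.4, *the model $\hat g$ has at least $t$ modes for large $n$. The $t$ modes whose bases have the largest moduli can be numbered so that their degrees and bases satisfy*

$$q_j=p_j,\qquad \mu_j-\lambda_j=O(\rho_n|\lambda_j|^{-n}),\qquad 1\le j\le t. \tag{5.14}$$

**Proof.** In the first case let $f$ be as in the preceding proof. In the second case let $f$ be the image under $Q$ of $s$ and the first $t$ modes, and write $x$ for $Qx$; here $\varepsilon_n(f)=0$ and $\rho_n=n^{p_{t+1}}|\lambda_{t+1}|^n$. In both cases (5.13) gives $\Omega=O(\rho_n)$ for $g=\hat g$.

It suffices to show that every subsequence has a further subsequence on which the conclusion holds. By Lemma 5.3 we may therefore assume that $H=O(\rho_n)$. For $j\le t$, the quantity $\rho_n|\lambda_j|^{-n}$ is exponentially small. The group $z=\lambda_j$ must then contain a mode of $\hat g$, and Lemma 5.2(b), with $\rho_n$ in place of $H$, gives (5.14). Every other mode of $\hat g$ is $O(n^{p_{t+1}}|\lambda_{t+1}|^n)$ at $m=n$. Its base therefore has modulus at most $|\lambda_{t+1}|+o(1)$. □

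**Proof of Theorem 3.4.** The assertions about the polynomial (3.4) follow from (5.14). In particular, its coefficients are bounded. They sum to $1$, so $s$ is reproduced, and the remainder after $t$ modes contributes $O(\rho_n)$ to (3.5).

For $j\le t$, we have at $m=n+O(1)$

$$(E-\mu_j)^{p_j+1}P_j(m)\lambda_j^m=\sum_{l=1}^{p_j+1}\binom{p_j+1}l(\lambda_j-\mu_j)^l(E-\lambda_j)^{p_j+1-l}P_j(m)\lambda_j^m.$$

The $l$th summand is $O(|\lambda_j-\mu_j|^ln^{l-1}|\lambda_j|^n)$. This is $O(\rho_n)$ by (5.14), because $n|\lambda_j-\mu_j|\to0$. The remaining factors of (3.4) have bounded coefficients, and (3.5) follows. □

### 5.3. Proof of the lower bound

We construct small deformations of the parameters that move $s$ and leave the data exactly unchanged. They are holomorphic, which will let us control their effect on Lebesgue measure.

**Lemma 5.5.** *Let $U$ be an open ball whose closure lies in $\Theta$. If $t\ge1$, fix $j_*\le t$. There is a constant $C$ with the following property. For each sufficiently small $r>0$ there are $c>0$ and, for all large $n$, holomorphic maps $\Phi_n:U\to\Theta$, $\theta\mapsto\theta'$, such that on $U$:*

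1. $\|\theta'-\theta\|\le Cr$ *and* $W_n(\theta')=W_n(\theta)$;
2. $\|s'-s\|\ge c\rho_n(\theta)$ *and, if $t\geq1$,* $|\lambda_{j_*}'-\lambda_{j_*}|\ge c\rho_n(\theta)|\lambda_{j_*}|^{-n}$;
3. $|\lambda_j'/\lambda_j|^n\to1$ *uniformly, for every $j$.*

**Proof.** Write $\lambda,P,p,a$ for the data of mode $t+1$, and put $e_n=n^\sigma\lambda^n$. Then $|e_n|=\rho_n\to0$ uniformly on $U$. By (1.4), $\tau\le p$ if $d\nmid t$, and $\tau\le p+1$ if $d\mid t$.

We leave the modes with $j>t+1$ unchanged and perturb the other parameters. All estimates are uniform for $\theta\in U$, for $0\le i<L$, and for bounded values of the auxiliary variables introduced below.

*Step 1: the limit and the first $t$ modes.* Put $s'=s+e_nc_0$, with $c_0\in\mathbb C^d$. For $j\le t$ let

$$v_j(i)=\tilde v_j(i)+c_ja_ji^{p_j+1},\qquad \tilde v_j\in\Pi_{p_j+1},\quad c_j\in\mathbb C.$$

With $\eta_j=e_n\lambda_j^{-n}$, define

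$$\lambda_j'=\lambda_je^{c_j\eta_j},\qquad P_j'(m)=P_j(m)+\eta_jv_j(m-n)-c_j\eta_j\,mP_j(m).$$

Primes denote the new parameters. The terms of degree $p_j+1$ in $P'_j$ cancel. Since $\eta_j$ is exponentially small, so are the changes in the parameters. Expanding $e^{c_j\eta_jm}$ shows that the value of mode $j$ at $m=n+i$ changes by

$$\lambda_j^{n+i}\{\eta_jv_j(i)+O(n^{p_j+2}|\eta_j|^2)\}=e_n\{v_j(i)\lambda_j^i+o(1)\}. \tag{5.15}$$

*Step 2: mode $t+1$.* For a polynomial $v(i)=\sum_l v^{[l]}i^l$, put

$$Y_v(m)=\sum_lv^{[l]}\,n^{\sigma-p+l}(m-n)^lm^{p-l}.$$

In each case below, all indices $l$ that occur satisfy $l\le p$ and $\sigma-p+2l\le0$. Hence $Y_v$ is a polynomial of degree at most $p$ with coefficients $O(\|v\|)$, and

$$Y_v(n+i)=n^\sigma(v(i)+o(1)).$$

In each case the value of the mode at $n+i$ will change by $e_n\{\Psi(i)+o(1)\}$.

*Case A: $d\nmid t$ or $\tau=0$.* Here $t\ge1$, since $L\ge2$. Take $v\in\Pi_{\tau+1}$, $\lambda'=\lambda$ and $P'=P+Y_v$. Then

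$$\Psi(i)=v(i)\lambda^i.$$

Choose $J\subset\{1,\dots,t\}\setminus\{j_*\}$ with $|J|=d(\lceil t/d\rceil-1)$. Set $c_{j_*}=r$, and set $c_j=0$ for the other indices $1\le j\le t$ outside $J$.

*Case B: $d\mid t$ and $\tau=1$.* Take $v\in\Pi_1$ and $J=\{1,\dots,t\}$, and put

$$P'=P+Y_v,\qquad \lambda'=\lambda e^{2\pi\mathrm i\lfloor rn\rfloor/n}.$$

Since $(\lambda')^n=\lambda^n$,

$$\Psi(i)=(a+v)(\zeta\lambda)^i-a\lambda^i,\qquad\zeta=e^{2\pi\mathrm ir}.$$

For small $r>0$, the number $\zeta\lambda$ differs from $1,\lambda_1,\dots,\lambda_{t+1}$.

*Case C: $d\mid t$ and $\tau\ge2$.* Take $v\in\Pi_\tau$ and $J=\{1,\dots,t\}$. Put $\delta=rn^{-\tau}$ and $G(m)=P(m)(e^{-\delta m}-1)$. Since $\delta n=O(1/n)$, we have on $|w-1|\le\frac12$

$$\varphi(w):=(nw)^{\tau-1-p}G(nw)=-raw^\tau+O(1/n).$$

Let $\tilde\varphi$ be the Taylor polynomial of $\varphi$ of degree $\tau-1$ at $w=1$. By Cauchy's estimates its coefficients are $O(r+1/n)$, and

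$$\tilde\varphi(w)-\varphi(w)=(w-1)^\tau(ra+O(1/n)),\qquad |w-1|\le\tfrac14.$$

Put $Y(m)=m^{p+1-\tau}\tilde\varphi(m/n)$. This is a polynomial of degree at most $p$ with coefficients $O(r+1/n)$, and

$$(Y-G)(n+i)=n^{p+1-2\tau}(ra\,i^\tau+o(1)).$$

Take $\lambda'=\lambda e^\delta$ and $P'=P+Y+Y_v$. Then $P'e^{\delta m}-P=e^{\delta m}(Y-G+Y_v)$, and so

$$\Psi(i)=(v(i)+ra\,i^\tau)\lambda^i.$$

*Step 3: matching the data.* Collect $c_0$, the coefficients of the $\tilde v_j$ and of $v$, and the $c_j$ with $j\in J$ into a vector $u$. In all three cases $u$ has

$$d(1+k_t+\lceil t/d\rceil+\tau)=dL$$

components. The map

$$F_n(\theta,u)=\{W_n(\theta')-W_n(\theta)\}/e_n$$

is holomorphic. For fixed $r$ it converges, uniformly for $\theta\in U$ and $\|u\|\le1$, to

$$\Big(c_0+\sum_{j\le t}v_j(i)\lambda_j^i+\Psi(i)\Big)_{0\le i<L}=M(\theta)u+b(\theta). \tag{5.16}$$

The square matrix $M(\theta)$ is nonsingular on $\overline U$ by Lemma 5.1. This is true at $r=0$ as well, including in Case B. By compactness, $M^{-1}$ is bounded uniformly for small $r$. Also $b=O(r)$. Thus the zero $u_\infty=-M^{-1}b$ of (5.16) is $O(r)$.

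Fix a small $r>0$. By Cauchy's estimates, for large $n$ the map

$$u\mapsto u-M(\theta)^{-1}F_n(\theta,u)$$

is a contraction of the ball $\|u\|\le\frac12$ into itself, uniformly in $\theta$. Its fixed point $u_n(\theta)$ is a uniform limit of holomorphic iterates, and is therefore holomorphic. Moreover, $u_n\to u_\infty$ uniformly.

Let $\Phi_n(\theta)$ be the vector $\theta'$ obtained with $u=u_n(\theta)$. Then $W_n(\theta')=W_n(\theta)$. The displacement $\|\theta'-\theta\|$ is $O(\|u_n\|+r)+o(1)$, with the constant in the first term independent of $r$. This proves assertion 1, and shows that $\theta'\in\Theta$ for small $r$. Assertion 3 is immediate from the formulas for the new bases.

*Step 4: the limit moves.* At $u=u_\infty(\theta)$, the vanishing of (5.16) is a relation of the kind considered in Lemma 5.1, with spaces of total dimension $dL+1$. The additional dimension is supplied by

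$$a_{j_*}i^{p_{j_*}+1}\lambda_{j_*}^i\ \text{ in Case A},\qquad a\lambda^i\ \text{ in Case B},\qquad a\,i^\tau\lambda^i\ \text{ in Case C}.$$

Its coefficient is $r$, $-1$ and $r$, respectively, so the relation is nontrivial. If $c_0$ vanished, or if $c_j$ vanished for some $j\in J$, the total dimension could be reduced to at most $dL$. This would contradict Lemma 5.1.

Thus $c_0\ne0$ on $\overline U$. If $t\ge1$, then also $c_{j_*}\ne0$, because $j_*\in J$ in Cases B and C, while $c_{j_*}=r$ in Case A. By compactness these quantities are bounded away from zero. Since $u_n\to u_\infty$ uniformly, assertion 2 follows. □

**Proof of Theorem 3.3.** For (a), fix $\theta\in U$ and apply Lemma 5.5 to a small ball about $\theta$. Take $r$ so small that $\Phi_n(\theta)\in U$. The models $\theta$ and $\Phi_n(\theta)$ have the same data. Their values of $s$ differ by at least $c\rho_n(\theta)$, and the ratio of their values of $\rho_n$ tends to $1$. For large $n$, the error of $T_n$ is therefore at least $c\rho_n/3$ on one of them.

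For (b), let $|\cdot|$ denote Lebesgue measure. Suppose that $\|T_n(W_n(\theta))-s\|/\rho_n(\theta)\to0$ on a set of positive measure. By Egorov's theorem and inner regularity, the convergence is uniform on a compact set $S$ with $|S|>0$. We may take $S$ inside a ball $U'$ whose concentric double $U$ has its closure in $\Theta$.

Apply Lemma 5.5 to $U$. For large $n$, the map $\Phi_n-\mathrm{id}$ is holomorphic and bounded by $Cr$ on $U$. Cauchy's estimates give $\|D\Phi_n-I\|\le C'r$ on $U'$, with $C'$ independent of $n$ and $r$. Choose $r$ so small that:

- this bound makes $\Phi_n$ injective on $U'$, with real Jacobian at least $2/3$;
- the closed $Cr$-neighborhood of $S$ has measure less than $\frac43|S|$.

The second choice is possible because $S$ is compact. This neighborhood contains both $S$ and $\Phi_n(S)$, and $|\Phi_n(S)|\ge\frac23|S|$. Hence the two sets meet.

For every large $n$ there is therefore a $\theta_n\in S$ with $\Phi_n(\theta_n)\in S$. These two models give $T_n$ the same input. By uniform convergence on $S$ and assertion 3 of Lemma 5.5, their values of $s$ differ by $o(\rho_n(\theta_n))$. This contradicts assertion 2. □

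## 6. Optimal extensions of the power method

The same arguments determine how accurately the dominant bases can be recovered.

**Theorem 6.1.** *Let $L_t\le L<L_{t+1}$ and $1\le j\le t$.*

(a) *Under the hypotheses of* (3.2), *for large $n$ the model $\hat g$ contains a mode of degree $p_j$ whose base satisfies*

$$\mu_j-\lambda_j=O\big(n^\sigma|\lambda_{t+1}/\lambda_j|^n\big). \tag{6.1}$$

(b) *For any Borel maps $T_n:\mathbb C^{dL}\to\mathbb C$ and almost every $\theta\in\Theta$,*

$$\limsup_{n\to\infty}\frac{|T_n(W_n(\theta))-\lambda_j|}{n^\sigma|\lambda_{t+1}/\lambda_j|^n}>0.$$

**Proof.** Part (a) is contained in Lemma 5.4. For (b), repeat the proof of Theorem 3.3(b) with $j_*=j$, replacing $s$ by $\lambda_j$ and $\rho_n$ by $\rho_n|\lambda_j|^{-n}$. Assertions 2 and 3 of Lemma 5.5 give the same contradiction. □

To connect this with the power method, let $w_m=A^mw_0$, where $1$ is not an eigenvalue of $A$. Then $w_m=x_{m+1}-x_m$ for $x_m=(A-I)^{-1}w_m$. The sequence $x_m$ has the same bases and degrees as $w_m$, and its leading coefficients are nonzero multiples of those of $w_m$. The $L-1$ vectors $w_n,\dots,w_{n+L-2}$ determine $x_n,\dots,x_{n+L-1}$ up to an additive constant, and this constant does not affect the modes fitted by (2.4). Thus, under its hypotheses, Theorem 6.1 gives the optimal order for estimating $\lambda_j$ from $L-1$ consecutive power iterates.

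In particular, the order $n^{p_{t+1}}|\lambda_{t+1}/\lambda_j|^n$ is attained from $k_t+\lceil t/d\rceil$ iterates, and it does not depend on the size of the Jordan block of $\lambda_j$. For $d\ge t$ this is the number of vectors used by the MPE extension in [12, Section 6], for which refined eigenvalue estimates were given in [10]. For $d=1$ it is $k_t+t$, compared with $2k_t$ for the TEA extension.
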